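# Large p Small n: Bounded Confidence Ellipsoids with Hotelling's Critical Value

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that Hotelling's critical value can be used in any dimension. Consider $n$ i.i.d. normal observations in $\mathbb R^p$ or in a separable Hilbert space, and fix an integer $k<n$ not exceeding the rank of their covariance. We replace the inverse of the sample covariance with a positive definite operator built from the $k$-th elementary symmetric function of its eigenvalues. The resulting confidence ellipsoid for the mean is explicit, bounded and basis-free. Calibrated with the $F(k,n-k)$ quantile, at any confidence level of at least 90%, it has at least its nominal coverage whatever the covariance, with equality when the rank is $k$. When $k\to\infty$ and $k/n\to0$, its radius in a regularized Mahalanobis norm is asymptotically minimax, even among regions that use the true covariance. The proof rests on the exact solution of an extremal problem for quadratic forms on the sphere.

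**Key words:** Confidence regions, Functional data analysis, Hotelling's $T^2$, Extremal probabilities.

## 1 Introduction

Hotelling's ellipsoid answers the problem of inference for a normal mean when the number $n$ of sample units exceeds the number $p$ of variables. It is bounded, its shape is learned from the sample, it does not depend on a basis, and its level is guaranteed at the actual sample size. For $p\ge n$, and in particular for functional data, the sample covariance $S$ is singular and the ellipsoid is not defined.

Secchi, Stamm and Vantini (2010) asked for a basis-free replacement with $n$ finite and the covariance $\Sigma$ completely unknown. They used the Moore-Penrose inverse of $S$ and obtained a $\chi^2$ limit as $p\to\infty$. Their solution has three limitations. Its level is asymptotic and requires regularity of $\Sigma$. Its critical value involves the unknown coefficient $(\operatorname{tr}\Sigma)^2/\operatorname{tr}\Sigma^2$. Finally, the region is a cylinder, unbounded along the whole of $\ker(S)$. Choi and Reimherr (2018) met the last difficulty in another form: their empirical principal component ellipsoids are either unbounded or have coverage zero.

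This paper removes the three limitations together, for normal data and confidence levels of at least 90%. Our statistic is the average of the Hotelling statistics of all subsets of $k$ variables, weighted by their sample generalized variances. This average does not depend on the orthonormal basis, and it penalizes every direction. We prove that its least favorable covariances are those of rank $k$, for which it has exactly Hotelling's distribution. Thus the critical value that would be correct for $k$-dimensional data remains valid when the data are infinite dimensional.

Section 2 reviews earlier work. Section 3 states the results, and Section 4 specializes them to curves. Section 5 contains the proofs.

## 2 Confidence Regions for the Mean: State of the Art

Throughout, $\mathcal H$ is a real separable Hilbert space of dimension $p\le\infty$. We write $x'y$ for the inner product, and a prime also denotes the adjoint. Covariance operators are trace class, and $F_{1-\alpha}(k,s)$ is the $(1-\alpha)$-quantile of $F(k,s)$. The classical result is the following (Anderson, 2003).

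**Theorem 1 (Hotelling's Theorem).** *If $X_1,\dots,X_n$ are i.i.d. $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite and $n>p$, then*
$$\frac{n-p}{(n-1)p}\;n(\bar X-\mu)'S^{-1}(\bar X-\mu)\sim F(p,n-p).$$

For $p\ge n$, most substitutes for $S^{-1}$ come with an approximate calibration. Examples are $I/\operatorname{tr}S$ (Dempster, 1958), the ridge inverse (Chen et al., 2011) and the Moore-Penrose inverse (Secchi et al., 2010, 2013). For the first, Geisser and Greenhouse (1958) proposed $F(1,n-1)$ as a conservative reference, on the basis of a two-moment approximation. Lopes et al. (2011) and Thulin (2014) use Hotelling statistics on random projections or random subsets of variables, and Pini et al. (2018) develop permutation tests in Hilbert spaces.

Exact tests are available in every dimension by conditioning on the scatter matrix around the hypothesized mean (Läuter et al., 1998; Langsrud, 2005). We borrow this conditioning. Inverting those tests gives exact regions, but only implicitly, because the projection or the reference distribution changes with the candidate mean. Nonasymptotic resampling bounds (Arlot et al., 2010; Maillard and Saumard, 2026) give balls of a norm fixed in advance. The ellipsoids of Ramdas and Martinez-Taboada (2026) do not need normality, but use a pilot sample and a known sub-Gaussian bound.

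On the probabilistic side, Székely and Bakirov (2003) found the largest tail of a nonnegative Gaussian quadratic form with given mean. Berschneider and Böttcher (2018) added an upper bound on the eigenvalues. These results correspond to $n=\infty$ in Theorem 4 below. Our proof shares with Bock et al. (1987) and Székely and Bakirov (2003) the device of expressing derivatives through added exponential variables and then using unimodality.

## 3 Inference for the Mean in Any Dimension

Let $V$ be a positive semi-definite operator of finite rank at least $k\ge1$. Let $l_1\ge l_2\ge\cdots$ be its eigenvalues and $\{v_j\}$ an orthonormal basis of $\mathcal H$ made of eigenvectors. Write $e_k=e_k(V)$ for the $k$-th elementary symmetric function of the $l_j$, and $e_k^{(j)}$ for the same function with $l_j$ omitted; $e_0=1$ and $e_{-1}=0$. We define
$$V^{[k]}=\sum_j\frac{e_{k-1}^{(j)}}{e_k}\,v_jv_j'=\sum_j\frac{v_jv_j'}{l_j+\theta_j},\qquad \theta_j=\frac{e_k^{(j)}}{e_{k-1}^{(j)}}.\tag{1}$$
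The two expressions agree because $e_k=e_k^{(j)}+l_je_{k-1}^{(j)}$. On $\ker(V)$, all the $\theta_j$ equal
$$\theta=\theta(V)=e_k/e_{k-1}>0.$$
Note that $V^{[1]}=I/\operatorname{tr}V$, and that $V^{[p]}=V^{-1}$ when $V$ is an invertible $p\times p$ matrix.

**Theorem 2 (Dimension-Free Hotelling Inequality).** *Assume that:*

*(i) $X\sim N(\mu,\Sigma)$ in $\mathcal H$;*

*(ii) $W=\frac1m\sum_{i=1}^mY_iY_i'$, with $Y_i$ i.i.d. $N(0,\Sigma)$;*

*(iii) $X$ and $W$ are independent.*

*Fix an integer $1\le k\le\min(m,\operatorname{rank}\Sigma)$ and put*
$$\hat F_k=\frac{m-k+1}{mk}(X-\mu)'W^{[k]}(X-\mu).$$
*Then:*

*(a) For every $0<\alpha\le0.1$, $\;P[\hat F_k\le F_{1-\alpha}(k,m-k+1)]\ge1-\alpha$.*

*(b) If $\operatorname{rank}\Sigma=k$, then $\hat F_k\sim F(k,m-k+1)$. The infimum of the probability in (a) over injective $\Sigma$ is also $1-\alpha$.*

*(c) $P[\hat F_k\ge1]>0.1$.*

For a sample of size $n$, put
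$$T_k^2(\mu)=n(\bar X-\mu)'S^{[k]}(\bar X-\mu),\qquad c_k=\frac{(n-1)k}{n-k}F_{1-\alpha}(k,n-k).$$

**Corollary 1.** *Assume that $X_1,\dots,X_n$ are i.i.d. $N(\mu,\Sigma)$ in $\mathcal H$. Then, for fixed $1\le k\le\min(n-1,\operatorname{rank}\Sigma)$ and $0<\alpha\le0.1$,*
$$P[T_k^2(\mu)\le c_k]\ge1-\alpha,$$
*with equality if $\operatorname{rank}\Sigma=k$.*

The condition on $k$ can be checked on the data, since $\operatorname{rank}S=\min(n-1,\operatorname{rank}\Sigma)$ almost surely. Theorem 2 applies in the same way to two samples with a common covariance.

A **Confidence Region** of level $1-\alpha$ is therefore
$$CR_k=\{\nu\in\mathcal H:\;T_k^2(\nu)\le c_k\}.\tag{2}$$
The corresponding **Hypothesis Test** rejects $\mu=\mu_0$ when $T_k^2(\mu_0)>c_k$, and has size $\alpha$. We describe some features of this region.

*Shape.* The semi-axes of $CR_k$ lie along the eigenvectors of $S$ and have lengths $\{c_k(l_j+\theta_j)/n\}^{1/2}$. We shall see that
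$$\theta\le l_j+\theta_j\le l_j+\theta,\qquad \theta\le\frac1{k-i}\sum_{j>i}l_j\quad(0\le i<k).\tag{3}$$
Hence $CR_k$ is bounded and has nonempty interior. Its width along $\ker(S)$ is controlled by the variance that the leading components leave unexplained. By the Cauchy-Schwarz inequality, with probability at least $1-\alpha$,
$$|v'(\bar X-\mu)|\le\sqrt{\frac{c_k}{n}\big(v'Sv+\theta\|v\|^2\big)}\qquad\text{for all }v\in\mathcal H.\tag{4}$$
This extends the $T^2$-simultaneous intervals to all directions.

*Interpretation.* For every real $t$,
$$e_k(V+txx')=e_k(V)\,(1+t\,x'V^{[k]}x).\tag{5}$$
Since $e_k$ is the sum of the principal minors of order $k$, it follows that in any orthonormal coordinates
$$T_k^2=\frac{\sum_{|J|=k}\det(S_J)\,T_J^2}{\sum_{|J|=k}\det(S_J)}.$$
Here $T_J^2$ is Hotelling's statistic for the variables in $J$, and $\det(S_J)S_J^{-1}$ is read as the adjugate of $S_J$. These weights are those of volume sampling, whose link with ridge regularization is well known in numerical linear algebra (Dereziński and Mahoney, 2021). The second bound in (3) is due to Guruswami and Sinop (2012).

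*Conservativeness.* When the spectrum of $\Sigma$ is flat, the coverage can be far above $1-\alpha$, and a conditional test is then preferable for a single null hypothesis. The loss in size of the region is nevertheless limited. By Theorem 2(c), someone who knew $\Sigma$ could not shrink $CR_k$ by a constant factor larger than $F_{1-\alpha}(k,n-k)^{1/2}$ and keep the level. This holds for every $n$ and $p$.

*Levels.* Some restriction on $\alpha$ is necessary. For $k=1$, $\Sigma=I_2$ and $\alpha=0.22$, the noncoverage tends to $\exp\{-\chi^2_{0.78}(1)\}\approx0.222$ as $n\to\infty$.

The same method gives a finite-sample calibration of the ridge statistic of Chen et al. (2011). Here the degrees of freedom are read from the data.

**Corollary 2.** *Assume that $X_1,\dots,X_n$ are i.i.d. $N(\mu,\Sigma)$ with $\Sigma\ne0$. Fix $\lambda>0$ and $0<\alpha\le0.1$. Put $K=\lceil\operatorname{tr}S(S+\lambda I)^{-1}\rceil+1$, with $c_K=\infty$ if $K\ge n$. Then*
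$$P\big[n(\bar X-\mu)'(S+\lambda I)^{-1}(\bar X-\mu)\le c_K\big]\ge1-\alpha .$$

We next compare $CR_k$ with arbitrary regions. The Mahalanobis norm of $\bar X-\mu$ is infinite when $\Sigma$ has infinite rank, so we use its regularized version $\|x\|_\rho^2=x'(\Sigma+\rho I)^{-1}x$.

**Theorem 3 (Minimax Radius).** *Fix $0<\alpha\le0.1$ and $0<\varepsilon<1$. In the setting of Corollary 1, let $k\to\infty$ and $k/n\to0$, while $\mathcal H$ and $\Sigma$ vary arbitrarily. Define $\rho>0$ by $\operatorname{tr}\Sigma(\Sigma+\rho I)^{-1}=k-2$. Then:*

*(a) With probability tending to one, $n\|\nu-\bar X\|_\rho^2\le(1+\varepsilon)k$ for all $\nu\in CR_k$.*

*(b) Let $\hat\mu$ and $\hat R$ be any statistics, possibly depending on $\Sigma$, such that $P_\mu[\|\hat\mu-\mu\|_\rho\le\hat R]\ge1-\alpha$ for all $\mu$. Then*
$$\liminf\;\sup_\mu P_\mu[n\hat R^2>(1-\varepsilon)k]\ge1-\alpha.$$

Theorem 2 and Corollary 2 follow from an extremal result of independent interest. Let $U$ be uniform on the unit sphere of $\mathbb R^n$, and let
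$$B_r=U_1^2+\dots+U_r^2\sim\mathrm{Beta}\Big(\frac r2,\frac{n-r}2\Big).$$
For integers $1\le k<n$, put
$$\Delta_k=\Big\{w\in[0,1]^n:\sum_jw_j=k\Big\},\qquad x_k=\frac{k}{k+1}\min\Big(1,\frac{k+3}{n}\Big)\ge\frac kn.$$

**Theorem 4 (Extremal Quadratic Forms on the Sphere).** *For every $\tau\ge k/n$,*
$$\max_{w\in\Delta_k}P\Big[\sum_jw_jU_j^2>\tau\Big]=\max_{k\le r\le n-1}P\Big[\frac krB_r>\tau\Big].\tag{6}$$
*If $\tau\ge x_k$, the maximum equals $P[B_k>\tau]$. Moreover, $P[B_k>x_k]>0.1$.*

For $\tau<k/n$ the maximum is $1$, attained at constant $w$. The problem is thus solved at every threshold.

## 4 An Application to the Mean of Smooth Curves

Secchi et al. (2010) study two groups of carotid radius profiles, the smaller having $n=32$ curves observed at $p=258$ points. We do not reanalyze these data, but we describe what Corollary 1 provides for such a design under normality. It holds on every grid and for the undiscretized curves, so no limit in $p$ is involved.

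For $n=32$, $k=2$ and $\alpha=0.05$, we have $c_2=6.85$. This is the constant of the classical bivariate ellipse that those authors draw in the plane of the first two principal components. The projection of $CR_2$ on that plane is the same ellipse with $l_j$ replaced by $l_j+\theta_j$. The second bound in (3), applied with $l_j$ omitted, gives $\theta_j\le\sum_{i>2}l_i$ for $j=1,2$. Hence, when two components explain most of the variance, a slight enlargement of the classical ellipse is the projection of a bounded confidence region for the entire mean function.

Suppose now that the curves have a square integrable derivative on $[0,1]$. Take as $\mathcal H$ the Sobolev space with $\|f\|^2=f(0)^2+\int_0^1\dot f^2$, and compute the $l_j$ in this inner product. Evaluation at $t$ is a linear functional of squared norm $1+t$. Writing $s^2(t)$ for the pointwise sample variance, (4) gives the simultaneous band
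$$\bar X(t)\pm\sqrt{\frac{c_k}{n}\big\{s^2(t)+\theta\,(1+t)\big\}},\qquad0\le t\le1.$$
Constancy of the mean can be rejected, at level $\alpha$, whenever $CR_k$ contains no constant function. The band and this test need no multiplicity correction, since both derive from the event $\mu\in CR_k$.

## 5 Proofs

### 5.1 Proof of Theorem 4

We write $\gamma_\beta$ for a gamma variable with shape $\beta$ and unit scale, $E$ for a standard exponential variable, and $f_V$ for the density of a random variable $V$. Different summands are always independent. We use two elementary identities:
$$\mathbb E[\gamma_\beta\,g(\gamma_\beta)]=\beta\,\mathbb E\,g(\gamma_\beta+E),\qquad f_V=f_{V+sE}+s\,f'_{V+sE}\quad(s\in\mathbb R).\tag{7}$$
In this subsection a prime on a function denotes its derivative. Normalizing a Gaussian vector shows that
$$\Pi(w):=P\Big[\sum_jw_jU_j^2>\tau\Big]=P\Big[\sum_j(w_j-\tau)\gamma^{(j)}_{1/2}>0\Big].$$

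Call *gamma sum* any finite sum of independent variables, each normal or a real multiple of a gamma variable. Gamma sums are self-decomposable, and every self-decomposable law on the line is unimodal (Yamazato, 1978).

**Lemma 1.** *Let $V$ be a gamma sum whose density is positive and has a bounded continuous derivative. Let $R=V+sE$ with $s>0$. Then the zeros of $f_R'$ form a nonempty interval, with $f_R'>0$ to its left and $f_R'<0$ to its right. If $V$ has a nondegenerate normal summand, this interval is a point.*

*Proof.* We have
$$s\,e^{x/s}f_R'(x)=\int_{-\infty}^xe^{y/s}f_V'(y)\,dy.$$
The integral is positive up to a mode of $V$ and nonincreasing afterwards. It takes negative values because $f_R$ is a density. With a normal summand, $f_R$ is analytic and cannot be constant on an interval. ∎

**Lemma 2.** *Let $\tau>k/n$. The maximum of $\Pi$ on $\Delta_k$ is attained at a vector*
$$(\underbrace{b,\dots,b}_{r},a,0,\dots,0),\qquad0\le a\le b,\quad rb+a=k,\quad k\le r\le n-1.\tag{8}$$

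*Proof.* Put $s_j=w_j-\tau$. For $\delta>0$ and $N$ standard normal, let
$$V=\sum_js_j\gamma_{1/2}^{(j)}+\delta(N+E_0),\qquad\Pi_\delta(w)=P[V>0],\qquad\psi(s,t)=f'_{V+sE_1+tE_2}(0).$$
By (7), $\partial\Pi_\delta/\partial w_j=\frac12f_{V+s_jE}(0)$, and
$$\frac{\partial\Pi_\delta}{\partial w_i}-\frac{\partial\Pi_\delta}{\partial w_j}=-\frac12(w_i-w_j)\,\psi(s_i,s_j).\tag{9}$$

We claim that
$$\psi(s,t)\ge0\ \text{ and }\ u>t\quad\Longrightarrow\quad\psi(s,u)>0.\tag{10}$$
If $0\le t<u$, then $uE$ has the law of $tE+\xi$, where $\xi$ is $0$ with probability $t/u$ and is otherwise a copy of $uE$. Let $f$ be the density of $V+sE_1+tE_2$. Since $f'(0)\ge0$, Lemma 1 gives $f'>0$ on $(-\infty,0)$. Hence $\psi(s,u)=\mathbb Ef'(-\xi)>0$. If $t<u\le0$, the mirror argument shows that $\psi(s,u)\le0$ implies $\psi(s,t)<0$. If $t<0<u$, combine the two cases through $0$. This proves (10).

Let $w$ maximize $\Pi_\delta$ on $\Delta_k$, with $w_1\ge\dots\ge w_n$. By (9):

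- If $w_i\ne w_j$, then $\psi(s_i,s_j)\le0$, because the two coordinates can be moved towards each other.
- If $i\neq j$ and $w_i,w_j\in(0,1)$, then $\psi(s_i,s_j)\ge0$. Otherwise $\psi$ would stay negative nearby, and moving the two coordinates apart would increase $\Pi_\delta$.

If all coordinates are $0$ or $1$, then $w$ has the form (8). Otherwise let $w_i\in(0,1)$ be the last positive coordinate. Suppose that $w_j<w_1$ for some $j<i$. Then $\psi(s_i,s_j)\ge0$ and $\psi(s_i,s_1)\le0$, contradicting (10). So $w$ has the form (8) with $r=i-1$, and $r\ge k$ because $k=rb+a<r+1$.

Let $\delta\to0$ along a sequence for which the maximizers converge. The limit $w^*$ has the form (8). Since $\tau>k/n$, no vector of $\Delta_k$ has all coordinates equal to $\tau$, so the limiting gamma sums have no atom. Therefore $\Pi(w)\le\Pi(w^*)$ for every $w\in\Delta_k$. ∎

The next lemma shows that the maximum along each segment (8) is at an endpoint.

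**Lemma 3.** *Let $r\ge1$ and $z\ge1$ be real, $n=r+1+z$ and $\tau>k/n$. Put*
$$\bar a=\frac{k}{r+1},\qquad\sigma=\frac{n\tau-k}{2}>0.$$
*For $0\le a\le\bar a$, let $b=(k-a)/r$ and*
$$G(a)=P\big[(b-\tau)\gamma_{r/2}+(a-\tau)\gamma_{1/2}-\tau\gamma_{z/2}>0\big].$$
*Then $G(a)\le\max\{G(0),G(\bar a)\}$. If $\max(\sigma,\tau)\ge\bar a$, then $G(a)\le G(0)$.*

*Proof.* Increasing $z$ and $\tau$ slightly preserves the hypotheses. By continuity we may thus assume that $n>3$ and that $\sigma,\tau,\bar a$ are distinct. Since $G(a)=0$ when $b\le\tau$, we work on the interval $J=\{a\in[0,\bar a]:b>\tau\}$, which we may assume contains $0$. If $\tau<\bar a$, then $J=[0,\bar a]$.

*Step 1: the derivative.* Put
$$(s_0,s_1,s_2)=(-\tau,\;a-\tau,\;b-\tau),\qquad(\beta_0,\beta_1,\beta_2)=\Big(\frac z2,\;\frac32,\;\frac r2+1\Big).$$
Let $f$ be the density of $R=\sum_js_j\gamma_{\beta_j}$, and let $y(a)=f'(0)$. As in (9),
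$$G'(a)=\tfrac12(b-a)\,y(a).$$
To justify this, differentiate the Fourier inversion formula for $G$. The characteristic function of $R$ is $O(|t|^{-(n+1)/2})$ locally uniformly on $J$, and $(n+1)/2>2$. The same bound shows that $y$ is continuous.

*Step 2: three special points.* Suppose that $R=u\gamma_\beta-v\gamma_\eta$ with $u,v>0$, $\beta>1$ and $\beta+\eta>2$. Then $f'(0)$ is a positive multiple of
$$\int_0^\infty\Big(\frac{\beta-1}{x}-\frac1u\Big)x^{\beta+\eta-2}e^{-x(1/u+1/v)}\,dx,$$
which has the sign of $(\beta-1)u-(\eta-1)v$. Our $R$ has this form at those of the points $a=0,\tau,\bar a$ that belong to $J$. At each of them the last expression equals $a-\sigma$. So none of these points is a zero of $y$, we have $y(0)<0$, and $y(\bar a)$ has the sign of $\bar a-\sigma$ when $\tau<\bar a$.

*Step 3: the slope at a zero.* Let $y(a)=0$. By Step 2, $0<a<b$ and no $s_j$ vanishes. The total shape $\sum\beta_j$ exceeds $3$. Hence $f$ and the densities $f_j$ of $R+s_jE$ are twice continuously differentiable, and $y$ is differentiable near $a$.

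Apply Lemma 1, splitting off $s_2E$ from $R$. The remainder has total shape greater than $2$ and summands of both signs, so it satisfies the hypotheses. Thus $0$ is a global maximum point of $f$, and $f_j(0)=\mathbb Ef(-s_jE)<f(0)$. Define
$$d_j=\beta_j\,\frac{f(0)-f_j(0)}{s_j^2\,f(0)}>0 .$$
From $f=f_j+s_jf_j'$ and $f'(0)=0$ we get
$$\beta_jf_j'(0)=s_jd_jf(0),\qquad\beta_jf_j''(0)=-d_jf(0).$$
The first identity in (7) gives $xf(x)=\sum_j\beta_js_jf_j(x)$. Evaluating this relation and its first two derivatives at $0$ yields
$$\sum_jd_js_j^3=\sum_j\beta_js_j,\qquad\sum_jd_js_j^2=1,\qquad\sum_jd_js_j=0 .$$
Since $\sum_j(\beta_j-1)s_j=\tau-\sigma$, this Vandermonde system gives
$$d_is_i\prod_{j\ne i}(s_i-s_j)=s_i+\tau-\sigma.$$
In particular,
$$d_1=\frac{a-\sigma}{(\tau-a)\,a\,(b-a)},\qquad d_2=\frac{b-\sigma}{(b-\tau)\,b\,(b-a)}.$$
Both are positive. Therefore $a$ lies strictly between $\sigma$ and $\tau$, and $b>\sigma$.

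Finally, $\partial f/\partial s_j=-\beta_jf_j'$, so $y'(a)=f(0)(d_1-d_2/r)$. Thus $y'(a)$ has the sign of $\Theta(a)-1$, where
$$\Theta(a)=\frac{r(b-\tau)}{\tau-a}\cdot\frac{1-\sigma/a}{1-\sigma/b}=\frac{r(\sigma-a)}{b-\sigma}\cdot\frac{b(b-\tau)}{a(a-\tau)}.\tag{11}$$

*Step 4: counting zeros.* There are three cases.

Suppose that $\tau>\bar a$. At a zero, $\sigma<a<\tau<b$. Both factors of the first product in (11) are in $(0,1)$, because $rb+a<(r+1)\tau$ and $a<b$. So $y'<0$ at every zero. Since $y(0)<0$, there can be no first zero. Hence $G$ is nonincreasing.

Suppose that $\tau<\bar a<\sigma$. At a zero, $\tau<a<\sigma<b$. Both factors of the second product exceed $1$, because $a<b$ and
$$r(\sigma-a)-(b-\sigma)>k-ra-b=(r-1)(b-a)\ge0.$$
So $y'>0$ at every zero. Since $y(\bar a)<0$, there can be no last zero. Again $G$ is nonincreasing.

Suppose that $\max(\sigma,\tau)<\bar a$. Then $\Theta$ is strictly monotone between $\sigma$ and $\tau$. Indeed, if $\sigma<\tau$, both factors of the first product are positive and increasing in $a$; for the first factor, use $(r+1)\tau<k$. If $\tau<\sigma$, both factors of the second product are positive and decreasing; for the first factor, use $(r+1)\sigma<k$.

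In this last case $y(0)<0<y(\bar a)$. If $y(a_1)>0>y(a_2)$ for some $a_1<a_2$, there would be three zeros, in increasing order, at which $\Theta-1$ is $\ge0$, $\le0$ and $\ge0$. This contradicts strict monotonicity. So $G$ is first nonincreasing and then nondecreasing. ∎

**Lemma 4.** *For all $1\le k<n$, $\;P[B_k>x_k]>0.1$.*

*Proof.* Put $s=n-k$ and denote this probability by $q(k,s)$. For $s\ge3$, let
$$q_0(k,s)=P\Big[\mathrm{Beta}\Big(\frac k2,\frac s2\Big)>\frac{k+2}{k+s}\Big].$$

We first show that $q_0(k+2,s)\ge q_0(k,s)$. Put $u=k/2$, $v=s/2$ and $x=(u+1)/(u+v)$. Let $g$ be the $\mathrm{Beta}(u+1,v)$ density. Raising $u$ by one increases the tail at $x$ by $(1-x)g(x)/(u+v)$, and moves the threshold to the right by $(1-x)/(u+v+1)$. The mode of $g$ is $u/(u+v-1)\le x$, so the gain exceeds the loss.

Direct integration gives
$$q_0(2,s)=\Big(\frac{s-2}{s+2}\Big)^{s/2}\ge\frac19\quad(s\ge4),$$
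$$q_0(3,3)=\frac1\pi\Big(\arccos\frac23-\frac{2\sqrt5}9\Big)>0.109,\qquad q_0(4,3)=\frac{16}{7^{5/2}}>0.123.$$
Hence $q_0(k,s)>0.1$ if $k$ is even and $s\ge4$, and also if $k\ge3$ and $s=3$.

For $s\ge3$ we have $x_k\le(k+2)/n$, so $q(k,s)\ge q_0(k,s)$. For $s\ge4$, apply Lemma 3 with $r=k$ and $\tau=x_k$, for which $\sigma=\bar a$. It gives
$$q(k,s)=G(0)\ge G(\bar a)=q_0(k+1,s-1).$$
These two bounds cover all pairs with $s\ge3$ except three:
$$q(1,3)=\tfrac12-\tfrac1\pi,\qquad q(2,3)=3^{-3/2},\qquad q(1,4)=1-1.3\sqrt{0.4}.$$
Each exceeds $0.17$. For $s\le2$, the threshold is $k/(k+1)$, as for $s=3$, and the beta variable is stochastically larger. ∎

*Proof of Theorem 4.* Each probability on the right of (6) equals $\Pi(w)$ for a vector with $r$ coordinates equal to $k/r$. For the converse inequality we may assume $\tau>k/n$, by right continuity. By Lemma 2 it suffices to consider the vectors (8).

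If $r=n-1$, then
$$\sum_jw_jU_j^2-\frac kn=(b-a)\Big(\frac1n-U_n^2\Big),$$
so $\Pi$ is largest at $a=0$. If $r\le n-2$, Lemma 3 applies, with
$$G(0)=P\Big[\frac krB_r>\tau\Big],\qquad G(\bar a)=P\Big[\frac k{r+1}B_{r+1}>\tau\Big].$$
This proves (6).

If $\tau\ge x_k$, then $\max(\sigma,\tau)\ge k/(k+1)\ge k/(r+1)$ for all $r\ge k$. By the second part of Lemma 3, the terms on the right of (6) are then nonincreasing in $r$. Lemma 4 is the remaining assertion. ∎

### 5.2 Proof of Theorem 2 and of Its Corollaries

*Algebraic facts.* To prove (5), restrict to the span of $\operatorname{Im}(V)$ and $x$, and use an eigenbasis of $V$. The principal minor of $V+txx'$ indexed by $J$ is
$$\prod_{i\in J}l_i+t\sum_{j\in J}(v_j'x)^2\prod_{i\in J\setminus\{j\}}l_i.$$
Summing over $|J|=k$ gives (5).

Newton's inequality $e_k^{(j)}e_{k-2}^{(j)}\le(e_{k-1}^{(j)})^2$ gives
$$\frac{e_k^{(j)}}{e_{k-1}^{(j)}}\;\le\;\theta=\frac{e_k^{(j)}+l_je_{k-1}^{(j)}}{e_{k-1}^{(j)}+l_je_{k-2}^{(j)}}\;\le\;\frac{e_{k-1}^{(j)}}{e_{k-2}^{(j)}},\tag{12}$$
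the last term being infinite for $k=1$. Together with $e_{k-1}^{(j)}\le e_{k-1}$, this proves the first part of (3). Every $k$-subset has at least $k-i$ indices larger than $i$. Hence $(k-i)e_k\le e_{k-1}\sum_{j>i}l_j$, which is the second part.

Since $\sum_jl_je_{k-1}^{(j)}=ke_k$, we also have
$$\sum_j\frac{l_j}{l_j+\theta_j}=k,\qquad\sum_j\frac{l_j}{l_j+\theta}\ge k-1.\tag{13}$$
The inequality follows from the equality for $k-1$ and the upper bound in (12).

*Proof of Theorem 2.* We may take $X$ independent of the $Y_i$. Put $n=m+1$ and $x=X-\mu$. Let $Z:\mathbb R^n\to\mathcal H$ have columns $x,Y_1,\dots,Y_m$, and let
$$M=ZZ'=mW+xx'.$$
Both $W$ and $M$ have rank at least $k$ almost surely. Put $T=x'W^{[k]}x/m$. Using (5) once with $t=1$ and once with $t=-1$,
$$\frac1{1+T}=\frac{e_k(mW)}{e_k(M)}=1-x'M^{[k]}x .$$
Hence $h:=T/(1+T)=x'M^{[k]}x$, and
$$\hat F_k=\frac{n-k}k\,\frac h{1-h}.$$

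The law of $Z$ is invariant under right multiplication by orthogonal matrices. So $(M,x)$ has the law of $(ZZ',ZU)$, with $U$ uniform on the sphere and independent of $Z$. Thus $h$ has the law of $U'AU$, where $A=Z'M^{[k]}Z$. The nonzero eigenvalues of $A$ are those of $M^{[k]}M$. By (1) and (13), they lie in $[0,1]$ and add up to $k$. The law of $h$ is therefore a mixture of laws of $\sum_jw_jU_j^2$ with $w\in\Delta_k$.

(a) Let $\tau_k$ be the $(1-\alpha)$-quantile of $B_k$. The event $\hat F_k>F_{1-\alpha}(k,n-k)$ is the event $h>\tau_k$. For $\alpha\le0.1$, Theorem 4 gives first $\tau_k>x_k$ and then $P[h>\tau_k]\le P[B_k>\tau_k]=\alpha$.

(b) If $\operatorname{rank}\Sigma=k$, then $A$ has exactly $k$ nonzero eigenvalues, which must all equal $1$. So $h\sim B_k$. Now add to each column of $Z$ an independent $N(0,\delta\Sigma_1)$ vector, with $\Sigma_1$ injective. The ratio $e_k(mW)/e_k(M)$ is continuous in $Z$ wherever $e_k(M)>0$. Hence the coverage tends to $1-\alpha$ as $\delta\to0$.

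(c) The variable $1-h$ corresponds to the weights $1-w_j$, which form a vector of $\Delta_{n-k}$. By (6) at $\tau=(n-k)/n$,
$$P[h<k/n]\le\max_{1\le r<n}P[B_r>r/n]=1-\min_{1\le r<n}P[B_r>r/n].$$
This is less than $0.9$ by Lemma 4, because $x_r\ge r/n$. Finally, $h\ge k/n$ is equivalent to $\hat F_k\ge1$. ∎

*Proof of Corollary 1.* Apply Theorem 2 to $\sqrt n\,\bar X$ and $S$, with $m=n-1$. ∎

*Proof of Corollary 2.* Keep the notation above, with $x=\sqrt n(\bar X-\mu)$ and $W=S$. Put $T=x'(mS+m\lambda I)^{-1}x$. By the Sherman-Morrison formula,
$$h:=\frac T{1+T}=x'(M+m\lambda I)^{-1}x .$$
Given $M$, this has the law of $\sum_jw_jU_j^2$ with $w_j\in[0,1]$ and $\sum_jw_j=\operatorname{tr}M(M+m\lambda I)^{-1}$. Let $k_0$ be the ceiling of this trace, which is a function of $M$. The eigenvalues of $M$ and $mS$ interlace, so $k_0\le K$.

The quantiles $\tau_k$ increase with $k$. Hence noncoverage implies $k_0<n$ and $h>\tau_{k_0}$. Raise the $w_j$, within $[0,1]$, until they add up to $k_0$. Theorem 4 then bounds the conditional probability of this event by $\alpha$. ∎

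### 5.3 Proof of Theorem 3

Put $m=n-1$, $D=\Sigma+\rho I$ and $\Omega=D^{-1/2}\Sigma D^{-1/2}$. The eigenvalues $\omega_j$ of $\Omega$ lie in $[0,1]$ and add up to $k-2$.

(a) The operator inequality $(S+\rho I)^{-1}\succeq2D^{-1}-D^{-1}(S+\rho I)D^{-1}$ gives
$$\operatorname{tr}S(S+\rho I)^{-1}\le k-2+\xi,\qquad\xi=\rho\operatorname{tr}\{D^{-1}(S-\Sigma)D^{-1}\}.$$
The variable $\xi$ has mean zero and variance
$$\frac2m\sum_j\omega_j^2(1-\omega_j)^2\le\frac{2k}m.$$
By (13), $\theta(S)>\rho$ implies $\xi\ge1$. So $P[\theta(S)>\rho]\le2k/m\to0$.

Koltchinskii and Lounici (2017) proved that the sample covariance $\hat\Omega$ of $m$ i.i.d. $N(0,\Omega)$ vectors in a separable Hilbert space satisfies, for an absolute constant $C$,
$$\mathbb E\|\hat\Omega-\Omega\|\le C\max\Big\{\sqrt{\|\Omega\|\operatorname{tr}\Omega/m},\ \operatorname{tr}\Omega/m\Big\}.$$
Hence $\zeta=\|D^{-1/2}SD^{-1/2}-\Omega\|\to0$ in probability. On the event $\theta(S)\le\rho$, (3) gives
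$$(S^{[k]})^{-1}\preceq S+\rho I\preceq(1+\zeta)D.$$
On this event, $n\|\nu-\bar X\|_\rho^2\le(1+\zeta)c_k$ for all $\nu\in CR_k$. Since $k$ and $n-k$ diverge, $F_{1-\alpha}(k,n-k)\to1$. As $k/n\to0$, it follows that $c_k/k\to1$.

(b) Give $\mu$ the prior $N(0,t\Sigma/n)$, and put $s=t/(1+t)$. Then $\mu-s\bar X$ is independent of the data and has law $N(0,s\Sigma/n)$. By Anderson's (1955) inequality, translation cannot increase the centered Gaussian measure of a symmetric convex set. Letting $t\to\infty$, we obtain, with $Y\sim N(0,\Omega)$,
$$\inf_\mu P_\mu\big[n\|\hat\mu-\mu\|_\rho^2\le(1-\varepsilon)k\big]\le P\big[\|Y\|^2\le(1-\varepsilon)k\big].$$
The right side tends to $0$, because $\|Y\|^2$ has mean $k-2$ and variance at most $2k$. For every $\mu$, the coverage assumption gives
$$1-\alpha\le P_\mu\big[n\hat R^2>(1-\varepsilon)k\big]+P_\mu\big[n\|\hat\mu-\mu\|_\rho^2\le(1-\varepsilon)k\big],$$
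and (b) follows. ∎

## References

Anderson, T. W. (1955), "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the American Mathematical Society*, 6, 170-176.

— (2003), *An Introduction to Multivariate Statistical Analysis*, Wiley, 3rd ed.

Arlot, S., Blanchard, G., and Roquain, E. (2010), "Some nonasymptotic results on resampling in high dimension, I: Confidence regions," *Annals of Statistics*, 38, 51-82.

Berschneider, G. and Böttcher, B. (2018), "On complex Gaussian random fields, Gaussian quadratic forms and sample distance multivariance," arXiv:1808.07280.

Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987), "Inequalities for linear combinations of gamma random variables," *Canadian Journal of Statistics*, 15, 387-395.

Chen, L. S., Paul, D., Prentice, R. L., and Wang, P. (2011), "A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies," *Journal of the American Statistical Association*, 106, 1345-1360.

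Choi, H. and Reimherr, M. (2018), "A geometric approach to confidence regions and bands for functional parameters," *Journal of the Royal Statistical Society, Ser. B*, 80, 239-260.

Dempster, A. P. (1958), "A high dimensional two sample significance test," *Annals of Mathematical Statistics*, 29, 995-1010.

Dereziński, M. and Mahoney, M. W. (2021), "Determinantal point processes in randomized numerical linear algebra," *Notices of the American Mathematical Society*, 68, 34-45.

Geisser, S. and Greenhouse, S. W. (1958), "An extension of Box's results on the use of the F distribution in multivariate analysis," *Annals of Mathematical Statistics*, 29, 885-891.

Guruswami, V. and Sinop, A. K. (2012), "Optimal column-based low-rank matrix reconstruction," *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 1207-1214.

Koltchinskii, V. and Lounici, K. (2017), "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 23, 110-133.

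Langsrud, Ø. (2005), "Rotation tests," *Statistics and Computing*, 15, 53-60.

Läuter, J., Glimm, E., and Kropf, S. (1998), "Multivariate tests based on left-spherically distributed linear scores," *Annals of Statistics*, 26, 1972-1988.

Lopes, M. E., Jacob, L., and Wainwright, M. J. (2011), "A more powerful two-sample test in high dimensions using random projection," *Advances in Neural Information Processing Systems*, 24.

Maillard, G. and Saumard, A. (2026), "Concentration of the bootstrap empirical process, with applications to statistical inference," arXiv:2603.29415.

Pini, A., Stamm, A., and Vantini, S. (2018), "Hotelling's $T^2$ in separable Hilbert spaces," *Journal of Multivariate Analysis*, 167, 284-305.

Ramdas, A. and Martinez-Taboada, D. (2026), "Gaussian-efficient nonasymptotic confidence sets for unbounded means," arXiv:2610.42058.

Secchi, P., Stamm, A., and Vantini, S. (2010), "Large p Small n: Inference for the Mean," MOX, Dip. di Matematica, Politecnico di Milano.

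— (2013), "Inference for the mean of large p small n data: A finite-sample high-dimensional generalization of Hotelling's theorem," *Electronic Journal of Statistics*, 7, 2005-2031.

Székely, G. J. and Bakirov, N. K. (2003), "Extremal probabilities for Gaussian quadratic forms," *Probability Theory and Related Fields*, 126, 184-202.

Thulin, M. (2014), "A high-dimensional two-sample test for the mean using random subspaces," *Computational Statistics and Data Analysis*, 74, 26-38.

Yamazato, M. (1978), "Unimodality of infinitely divisible distribution functions of class L," *Annals of Probability*, 6, 523-531.
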